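\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gt}{\theta^*}
\newcommand{\rf}{\bar\theta}
\newcommand{\nv}[2]{\Vert #1\Vert_{V_{#2}^{-1}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\alg}{\texttt{MOOR}}

\title{Anchoring History: Minimax Regret for\\ History-Constrained Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a history-constrained dueling bandit, a platform recommends one of $K$ items in each round, and the user compares it with an item consumed earlier. The known regret bound requires i.i.d.\ contexts with a well-conditioned covariance, and under the Bradley--Terry model it is exponential in the utility range $r$. We remove both defects. For i.i.d.\ contexts in dimension $d$, our algorithm has expected regret $O(\sqrt{dT\min\{d,\log K\}})+\tilde O(r(r+d)d^2)$. For arbitrary oblivious contexts, the leading term grows by a factor $\sqrt{\log T}$. Both leading terms are optimal up to constants, and for oblivious contexts the quadratic dependence on $r$ is optimal up to logarithms. The upper bounds extend to smooth link functions whose slope is bounded below only near zero. We also prove that access to the history can reduce regret polynomially: on one family of problems the regret is $\tilde O(\sqrt T)$ with it and $\Omega(T^{3/4})$ without it.
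\end{abstract}

\section{Introduction}

A recommender system can learn a user's tastes by asking which of two consumed items they liked better. Sankagiri, Etesami, Fatemi and Grossglauser \cite{roam} formalised this as the \emph{history-constrained} contextual dueling bandit (CDB). Each round, one new item is recommended and then compared with any item from the user's past, and only the new item incurs regret. In the older \emph{concurrent} model \cite{saha,bengs}, both items come from the current context set and both incur regret.

The main theorem of \cite{roam} concerns items of norm at most $r$ that are drawn i.i.d. It bounds the regret of the algorithm \texttt{ROAM} by
\begin{equation}\label{eq:old}
O\Big(\frac{r}{\kappa\sqrt{\lambda_{\min}(\Sigma)}}\,d\sqrt T\,\log\frac{T}{d\delta}\Big)
\end{equation}
with probability $1-3\delta$. Here $\Sigma$ is twice the covariance of an item, and $\kappa$ is the least slope of the link function on $[-4r,4r]$. The factor $r/\sqrt{\lambda_{\min}(\Sigma)}$ is at least $\sqrt{d/2}$ and can be arbitrarily large. For the sigmoid link, $1/\kappa\ge e^{4r}$. Avoiding $\kappa$ is posed as an open problem in \cite{roam}.

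\paragraph{Algorithmic Contribution.}
We give an algorithm, \alg\ (Match Offers to Old References), whose regret bound contains neither $\Sigma$ nor $\kappa$, even in its lower-order term. It also replaces $d\sqrt T\log T$ by $\sqrt{dT\min\{d,\log K\}}$, and it extends to contexts that are not stochastic. There are three ideas. First, a small number of rounds suffices to find, for each context set, an old item whose utility is close to that of the best item. Comparisons with this \emph{anchor} avoid the flat part of the link. Second, tossing a coin between two old items cancels the recommended item out of the observation. The platform can then recommend greedily while estimating from a design that does not depend on the noise. Third, the history is enriched only on demand, and a determinant argument shows that the demand is rare.

\paragraph{Lower Bound Contribution.}
We show that the leading terms are optimal for i.i.d.\ and for oblivious contexts. The first lower bound holds under the exact assumptions of \cite{roam}. We also show that an additive term of order nearly $r^2$ is necessary for oblivious contexts. Finally, we prove that no guarantee like ours is possible in the concurrent model. An advantage over that model was observed in simulations in \cite{roam}.

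\paragraph{Related Work.}
We know of no improvement on \eqref{eq:old} in the history-constrained model. In the concurrent model with the sigmoid link, recent work moves $\kappa$ into an additive term, as was done earlier for logistic bandits \cite{faury}. Improving on \cite{di}, Zhang et al.\ \cite{zhang} obtain $\tilde O(d\sqrt{rT}+d^2r^2/\kappa^2)$. For a fixed item set, Ben Yahmed et al.\ \cite{benyahmed} obtain $\tilde O(d\sqrt T+d^3/\kappa)$. In both, the additive term is exponential in $r$. Chen et al.\ \cite{chen} avoid exponential factors in online alignment by working with a preference-based regret. For $K$-armed logistic bandits, Bae and Lee \cite{bae} obtain $\tilde O(\sqrt{dT}/\kappa+(d/\kappa)^{2.5})$ without a diversity assumption. For linear bandits, Li, Wang and Zhou \cite{lwz} showed that oblivious contexts cost a factor $\sqrt{\log T}$, and we adapt their multi-stage construction.

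Several of our tools are borrowed. Greedy recommendation paired with a most uncertain comparison is the design of \cite{roam}. The value of comparing items with similar scores is a theme of \cite{klmz}. We use likelihood confidence sets as in \cite{omle}, centroid cuts \cite{grunbaum}, an online Newton predictor as in \cite{jun}, and uncertainty weights as in \cite{he}. A one-step correction of a pilot estimate is used in \cite{bae}. Our coin toss is a form of action centering \cite{greenewald}, and the proof of Theorem~\ref{thm:range} follows the pattern of lower bounds for apple tasting \cite{apple}.

\section{Model and Algorithm}

\paragraph{Basic Setup.}
The user has an unknown vector $\gt\in\R^d$ with $\Vert\gt\Vert_2\le1$. Items are vectors $x$ with $\Vert x\Vert_2\le r$, where $r\ge1$, and have utility $\ip{x}{\gt}$. In round $t\le T$ the platform sees a set $\X_t$ of at most $K$ items, where $K,T\ge2$. It recommends $x_t\in\X_t$ and, if $t>1$, selects $y_t\in\{x_1,\dots,x_{t-1}\}$. With $z_t=x_t-y_t$, it observes a bit $o_t$ of conditional mean $F(\ip{z_t}{\gt})$. The regret is
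\[
R_T=\sum_{t\le T}r_t,\qquad r_t=\max_{x\in\X_t}\ip{x-x_t}{\gt}.
\]

Contexts are \emph{adaptive} if $\X_t$ may depend on $\gt$ and on the past. They are \emph{oblivious} if the whole sequence is chosen in advance, possibly at random and with knowledge of $\gt$. They are \emph{i.i.d.}\ if, in addition, the sets $\X_t$ are independent and identically distributed. This last case includes the setting of \cite{roam}, and it allows any dependence within a set.

The link $F:\R\to(0,1)$ is known and nondecreasing, and $F(u)+F(-u)=1$. For some $L\ge1$ and $\kappa_0>0$, it is $L$-Lipschitz on $[-4r,4r]$ and twice continuously differentiable on $[-1,1]$, with
\[
F'\ge\kappa_0\quad\text{and}\quad|F''|\le L\qquad\text{on }[-1,1].
\]
Necessarily $\kappa_0\le1/2$. Let $\chi=1$ if $\log F$ is concave, and $\chi=d+1$ otherwise. For the sigmoid we may take $L=\chi=1$ and $\kappa_0=1/6$, whatever the value of $r$. Given $\delta\in(0,1)$, write
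\[
m=\min\{d,\log K\},\qquad \ell=\log\frac{2rLT}{\delta},\qquad \Gamma=d\log\Big(1+\frac{4r^2T}{d}\Big).
\]
Note that $1\le\Gamma=O(d\ell)$. The symbols $c$, $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve only universal constants.

\paragraph{Algorithm.}
Ties are broken by a fixed rule. The parameters are
\begin{gather*}
w=\frac1{25},\qquad \epsilon=\frac w4,\qquad \eta=\frac{\delta}{4rLT^2},\qquad \gamma=d\log\frac5\eta+\log\frac1\delta+3,\\
B=\Big\lceil\frac{6\chi\gamma}{\kappa_0^2\epsilon^2}\Big\rceil,\qquad \alpha=\frac{\kappa_0^2}{Ld\ell}.
\end{gather*}

The first component of \alg\ is a \emph{scout}, which locates utilities to constant precision. It keeps a confidence set $\Cs$, initially the ball $\Theta=\{\Vert\theta\Vert_2\le2\}$, and a log-likelihood $\mathcal L$, initially zero. It works in \emph{phases}. A phase begins by setting a \emph{reference} $\rf$ equal to the centroid of $\conv\Cs$. The reference places each item $x$ in the \emph{bin} $b(x)=\lfloor\ip{x}{\rf}/w\rfloor$. At the start of a phase no bin has an anchor, and $B$ empty \emph{ledgers} are opened.

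A ledger holds at most one consumed item per bin, called its \emph{representative}, and a matrix $G$, initially $(\epsilon^2/3)I$. It \emph{covers} $x$ if it has a representative $y$ in bin $b(x)$ and $\Vert x-y\Vert_{G^{-1}}\le1$. The \emph{state} of the scout consists of the reference, the ledgers and the anchors.

\begin{definition}[Settled set]
A state settles $\X$ if every ledger covers every item of $\X$, and the top bin $b^*=\max_{x\in\X}b(x)$ has an anchor $a$. Its certificate for $\X$ is then $(\A,a)$, where $\A=\{x\in\X:b(x)\ge b^*-7\}$.
\end{definition}

\begin{algorithm}[ht]
\caption{A scouting round}\label{alg:scout}
\begin{algorithmic}[1]
\If{some ledger fails to cover some $x\in\X_t$}
  \State Fix one such ledger and item, and recommend $x_t=x$
  \If{the ledger has a representative $y$ in bin $b(x)$}
    \State $Y_t\gets\{y\}$ and $G\gets G+(x-y)(x-y)^\top$
  \Else
    \State $Y_t\gets$ the ledger's nearest representatives above and below bin $b(x)$, where they exist
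    \State Make $x$ the ledger's representative in bin $b(x)$
  \EndIf
\Else
  \State Recommend an item in the top bin, make it that bin's anchor, and set $Y_t\gets\emptyset$
\EndIf
\If{$Y_t\neq\emptyset$}
  \State Draw $y_t$ uniformly from $Y_t$, observe $o_t$, and add $\log F((2o_t-1)\ip{z_t}{\theta})$ to $\mathcal L(\theta)$
  \State $\Cs\gets\{\theta\in\Cs:\mathcal L(\theta)\ge\max_\Theta\mathcal L-\gamma\}$
  \State If $\rf\notin\conv\Cs$ and $\Cs$ has positive volume, begin a new phase
\EndIf
\end{algorithmic}
\end{algorithm}

The second component uses the certificates to estimate $\gt$ finely (Algorithm~\ref{alg:main}). It stores consumed items on \emph{shelves}. A shelf is labelled by an anchor and two integers, and initially holds only that anchor. Whenever no comparison is specified, an arbitrary one is made and its answer is ignored. Variables that are not updated keep their values.

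\begin{algorithm}[ht]
\caption{Match Offers to Old References (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\State $V_1\gets I$, $f_1\gets0$
\For{$t=1,\dots,T$}
\If{no past or present state of the scout settles $\X_t$}
  \State Run Algorithm~\ref{alg:scout} \Comment{scouting round}
\Else
  \State Let $(\A_t,a_t)$ be the certificate of the earliest state that settles $\X_t$
  \State $n\gets2^{\lfloor\log_2t\rfloor}$, \ $\rho_t\gets\max_{x\in\A_t}\nv{x-a_t}{t}$, \ $\bar\rho_t\gets\max_{x\in\A_t}\nv{x-a_t}{n}$
  \State Select the shelf $(a_t,n,j_t)$, where $j_t=\lceil\log_2\max\{\bar\rho_t,1/T\}\rceil$
  \State Let $y_t'$ maximise $\nv{y-a_t}{t}$ over this shelf, and set $q_t\gets y'_t-a_t$
  \If{$\rho_t>\max\{2\nv{q_t}{t},1/T\}$} \Comment{stocking round}
    \State Recommend an item attaining $\rho_t$ and add it to the shelf
  \Else \Comment{greedy round}
    \State Recommend $x_t\gets\argmax_{x\in\A_t}\ip{x}{\hat\theta_t}$, where $\hat\theta_t=V_t^{-1}f_t$
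    \State Draw a fair sign $\xi_t$; set $y_t\gets a_t$ if $\xi_t=1$, and $y_t\gets y'_t$ otherwise
    \State Observe $o_t$ and compute $\tilde u_t$ from \eqref{eq:pilot}
    \State $\omega_t\gets\alpha/\max\{\alpha,\nv{q_t}{t}\}$ and $v_t\gets\omega_tq_t$
    \State $V_{t+1}\gets V_t+v_tv_t^\top$ and $f_{t+1}\gets f_t+2\xi_t\omega_t\tilde u_tv_t$
  \EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The number $\tilde u_t$ is a nearly unbiased estimate of $u_t=\ip{z_t}{\gt}$. It relies on a pilot $(\psi_t,A_t)$, which starts at $(0,I)$ and changes only in greedy rounds. Let $\psi'_t$ be the projection of $\psi_t$ onto $\{\theta:|\ip{z_t}{\theta}|\le1\}$ in the norm $\Vert\cdot\Vert_{A_t}$, and let $\hat u_t=\ip{z_t}{\psi'_t}$. Then
\begin{equation}\label{eq:pilot}
\tilde u_t=\hat u_t+\frac{o_t-F(\hat u_t)}{F'(\hat u_t)},\qquad
A_{t+1}=A_t+z_tz_t^\top,\qquad
\psi_{t+1}=\psi'_t+\frac{o_t-F(\hat u_t)}{\kappa_0}A_{t+1}^{-1}z_t .
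\end{equation}
Averaged over the coin, $2\xi_tu_t$ equals $\ip{q_t}{\gt}$, whichever item was recommended. A greedy round thus measures the utility gap between two \emph{old} items, although the model never lets us compare them directly.

\section{Main Result}

\begin{theorem}[Regret Bound for \alg]\label{thm:main}
Let $\Lambda=\chi L^2\kappa_0^{-4}\,r(r+d)d^2\ell^5$. In each of the following cases, the stated bound holds with probability at least $1-6\delta$.
\begin{enumerate}
\item[(a)] For i.i.d.\ contexts, $R_T=O\big(\kappa_0^{-1}\sqrt{dT(m+\log(1/\delta))}+\Lambda\big)$.
\item[(b)] For oblivious contexts, $R_T=O\big(\kappa_0^{-1}\sqrt{\Gamma T(m+\log(1/\delta))}+\Lambda\big)$.
\item[(c)] For adaptive contexts, $R_T=O\big(\kappa_0^{-1}d\ell\sqrt T+\Lambda\big)$.
\end{enumerate}
If $\delta=1/T$, then (a) and (b) also bound $\E R_T$, with $m$ in place of $m+\log(1/\delta)$.
\end{theorem}

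For the sigmoid link in the setting of \cite{roam}, this gives
\[
\E R_T=O\big(\sqrt{dT\min\{d,\log K\}}\big)+\tilde O\big(r(r+d)d^2\big).
\]
The expression in \eqref{eq:old} is at least of order $e^{4r}d^{3/2}\sqrt T\log(T/d\delta)$, even for the best-conditioned $\Sigma$. Up to logarithms, it also exceeds our additive term at every horizon where it improves on the trivial bound $2rT$.

The interval $[-1,1]$ only fixes a unit. For $0<h\le r$, we may apply the theorem to the items $x/h$ and the link $u\mapsto F(hu)$. The factor $1/\kappa_0$ in the leading terms then becomes $1/\min_{|u|\le h}F'(u)$. This is never more than $1/\kappa$, and for small $h$ it is at most $2/F'(0)$. The same rescaling handles $r<1$.

The proof uses five lemmas, which we explain here and prove in the appendix.

\subsection{References and Certificates}

For a scouting round $s$, call $Z_s=\{x_s-y:y\in Y_s\}$ its set of \emph{probes}. There are at most two, and at most one is actually queried. Summing over the scouting rounds so far, let
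\[
D(\theta)=\sum_s\sum_{z\in Z_s}\big(F(\ip z\theta)-F(\ip z\gt)\big)^2 .
\]

\begin{lemma}[Good References]\label{lem:ref}
The following event $\Ev$ has probability at least $1-3\delta$: there are at most $3\gamma$ phases, and the current reference satisfies $D(\rf)\le6\chi\gamma$ at the end of every round.
\end{lemma}

The error $D(\rf)$ is shared among $B$ ledgers, so some ledger carries almost none of it. The platform does not know which one, and therefore waits until all of them cover the context set. In the accurate ledger, the probes inside bins tie items to representatives, and the probes between bins order the representatives. Across a wide gap we need only a lower bound on the utility difference, which even a saturated comparison provides.

\begin{lemma}[Valid Certificates]\label{lem:cert}
On $\Ev$, every certificate $(\A,a)$ for a set $\X$ is \emph{valid}: $\A$ contains the best items of $\X$, and $|\ip{x-a}{\gt}|\le1/2$ for all $x\in\A$. Moreover, there are $O(rd\ell)$ anchors and $O(\chi\kappa_0^{-2}(r+d)d^2\ell^3)$ scouting rounds in total.
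\end{lemma}

\subsection{Critical Ratio and Widths}

In \cite{roam}, the factor $r/\sqrt{\lambda_{\min}(\Sigma)}$ bounds a \emph{critical ratio}: the uncertainty that causes regret, divided by the uncertainty that is probed. Our counterpart is $\rho_t/\nv{q_t}{t}$. In greedy rounds it is at most $2$ by construction, unless $\rho_t\le1/T$. Since $\nv{v_t}{t}=\min\{\alpha,\nv{q_t}{t}\}$, every greedy round satisfies
\begin{equation}\label{eq:ratio}
\min\{\alpha,\rho_t\}\le\max\{2\nv{v_t}{t},\,1/T\}.
\end{equation}
Call a round \emph{regular} if it is greedy and $\rho_t<\alpha$, and let $\Reg$ be the set of regular rounds. The next lemma shows that enforcing the ratio is cheap.

\begin{lemma}[Few Irregular Rounds]\label{lem:count}
On $\Ev$, at most $N=C\chi L^2\kappa_0^{-4}(r+d)d^2\ell^4$ rounds are irregular, and $\sum_{t\in\Reg}\rho_t\le3\sqrt{\Gamma T}$.
\end{lemma}

The logarithm in $\Gamma$ pays for contexts whose scale keeps growing. Contexts that are i.i.d.\ cannot behave in this way. The integer labels of the shelves, and the use of the earliest certificate, let us exploit this.

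\begin{lemma}[Widths for i.i.d.\ Contexts]\label{lem:iid}
For i.i.d.\ contexts, on $\Ev$ and outside an event of probability $\delta$, we have $\sum_{t\in\Reg}\rho_t=O(\sqrt{dT}+\alpha N\ell)$.
\end{lemma}

\begin{lemma}[Regret of Regular Rounds]\label{lem:est}
There is a random variable $W\ge0$ such that, on $\Ev$ and outside an event of probability $\delta$,
\[
\sum_{t\in\Reg}r_t\le\frac{C}{\kappa_0}(1+W)\sum_{t\in\Reg}\rho_t .
\]
It satisfies $\mathbb P(\Ev\cap\{W^2>\Gamma+2\log(1/\delta)\})\le\delta$. For oblivious contexts, also $\E[e^{W^2}\mathbf 1_\Ev]\le\sqrt2\,e^{2m}$.
\end{lemma}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round costs at most $2r$. By Lemmas~\ref{lem:ref}, \ref{lem:count} and \ref{lem:est}, with probability at least $1-4\delta$ the event $\Ev$ holds and
\begin{equation}\label{eq:master}
R_T\le2rN+\frac C{\kappa_0}(1+W)\sum_{t\in\Reg}\rho_t .
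\end{equation}
Note that $r\ell N=O(\Lambda)$. Outside a further event of probability $\delta$, we have $W=O(\sqrt{d\ell})$ for adaptive contexts. For oblivious contexts, Markov's inequality gives $W=O(\sqrt{m+\log(1/\delta)})$ instead. The width bound of Lemma~\ref{lem:count} now yields (c) and (b).

For (a), use Lemma~\ref{lem:iid} at the cost of one more $\delta$. Its second term contributes
\[
O\big(\kappa_0^{-1}\sqrt{d+\ell}\;\alpha N\ell\big)=O\big(N\sqrt{d+\ell}/d\big)=O(\Lambda).
\]

Finally, let $\delta=1/T$. The events on which \eqref{eq:master} or Lemma~\ref{lem:iid} fails contribute $O(r)$ to $\E R_T$. Elsewhere the sum of widths has a deterministic bound, and $\E[W\mathbf 1_\Ev]=O(\sqrt m)$ by Jensen's inequality.
\end{proof}

\section{Lower Bounds}

\begin{theorem}[Optimality of the Leading Terms]\label{thm:lower}
Let $d,K\ge2$ and $T\ge C_Fd^3$, where $C_F$ depends only on $F$. For every algorithm:
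\begin{enumerate}
\item[(a)] there is an instance with $\Vert\gt\Vert_2=1$, i.i.d.\ items and $\Sigma\succ0$ on which $\E R_T\ge c\sqrt{dTm}/F'(0)$;
\item[(b)] there is an instance with oblivious contexts on which $\E R_T\ge c\sqrt{dTm\log T}/F'(0)$.
\end{enumerate}
\end{theorem}

Fix $F$, $d$, $K$ and $r$. For all large $T$, Theorems~\ref{thm:main} and \ref{thm:lower} and the rescaling above determine the minimax regret in both settings up to a universal constant. The next result concerns the dependence on $r$. In the concurrent model, $x_t$ and $y_t$ both lie in $\X_t$, and a round costs the average of their regrets.

\begin{theorem}[Cost of the Utility Range]\label{thm:range}
Let $F$ be the sigmoid and $K=2$.
\begin{enumerate}
\item[(a)] Let $d=2$, $T\ge r^3$ and $r\ge16\log(4T)$. Every history-constrained algorithm has expected regret $\Omega(r^2/\log T)$ on some oblivious instance.
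\item[(b)] Let $d\ge1+18\log T$ and $r\ge12\log(4T)$. Every concurrent algorithm has expected regret $\Omega(r\sqrt T)$ on some oblivious instance.
\end{enumerate}
\end{theorem}

Taking $T=\lceil r^3\rceil$ in (a) shows that the exponent of $r$ in Theorem~\ref{thm:main}(b) cannot be lowered. Taking $d=\Theta(\log T)$ and $r=T^{1/4}$ in (b) separates the two models. The concurrent regret is $\Omega(T^{3/4})$, while \alg\ attains $\tilde O(\sqrt T)$.

\section{Discussion}

\paragraph{Summary}
In the history-constrained model, neither diverse contexts nor a globally steep link is needed. A suitable old item keeps the comparisons informative, and the minimax regret is governed by the slope of the link at zero.

\paragraph{Remaining Gaps}
We do not claim that $\Lambda$ is optimal in $d$, $L$ or $\kappa_0$. Theorem~\ref{thm:range} uses contexts that change over time, so it says nothing about the i.i.d.\ case. For adaptive contexts, the right dependence on $K$ is open. In linear bandits, adaptivity is known to change it \cite{jin}.

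\paragraph{Computation}
Our guarantees are statistical, and we have not run experiments. The scout needs centroids of $\conv\Cs$, so \alg\ is heavier than \texttt{ROAM}, and we make no claim about its running time. For log-concave links $\Cs$ is convex, which suggests using approximate centroids.

\appendix
\section{Remaining Proofs}

\subsection{Basic Tools}

We use three standard facts from \cite{aps}. Let $U_1\succ0$ and $U_{i+1}=U_i+v_iv_i^\top$. If $\Vert v_i\Vert_{U_1^{-1}}\le s$ for $i\le k$, then
\begin{equation}\label{eq:epl}
\frac12\sum_{i\le k}\min\{1,\Vert v_i\Vert^2_{U_i^{-1}}\}\le\sum_{i\le k}\Vert v_i\Vert^2_{U_{i+1}^{-1}}\le\log\frac{\det U_{k+1}}{\det U_1}\le d\log\Big(1+\frac{ks^2}d\Big).
\end{equation}
If $0\prec U\preceq U'$, then for every $z$,
\begin{equation}\label{eq:det}
\det(U)\Vert z\Vert^2_{U^{-1}}\le\det(U')\Vert z\Vert^2_{(U')^{-1}} .
\end{equation}
If $U_1=I$, the $v_i$ are predictable, and the $\zeta_i$ are martingale differences with $|\zeta_i|\le\sigma$, then with probability at least $1-\delta$, for all $k$,
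\begin{equation}\label{eq:selfnorm}
\Big\Vert\sum_{i\le k}\zeta_iv_i\Big\Vert^2_{U_{k+1}^{-1}}\le\sigma^2\big(\log\det U_{k+1}+2\log(1/\delta)\big).
\end{equation}
We also use Gr\"unbaum's theorem \cite{grunbaum}: a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

\subsection{Results on the Scout}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Only scouting rounds with $Y_s\ne\emptyset$ are considered. Put $p_\theta(z,o)=F((2o-1)\ip z\theta)$. Let $\mathcal N\subset\Theta$ be an $\eta$-net of size at most $(5/\eta)^d$. For $\nu\in\mathcal N$, put $\tilde p_\nu=p_\nu+T^{-2}$ and
\[
M_\nu=\sum_s\log\frac{\tilde p_\nu(z_s,o_s)}{p_{\gt}(z_s,o_s)} .
\]
If $\Vert\theta-\nu\Vert_2\le\eta$, then $|p_\theta-p_\nu|\le2rL\eta\le T^{-2}$, so $\mathcal L(\theta)-\mathcal L(\gt)\le M_\nu$.

Given the past and $Z_s$, the ratio $\tilde p_\nu/p_{\gt}$ has mean $1+2T^{-2}$. Two Bernoulli laws whose means differ by $\Delta$ satisfy $\sum_o\sqrt{p(o)p'(o)}\le1-\Delta^2/2$. Each probe is queried with probability at least $1/2$. Hence the square root of the ratio has mean at most
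\[
1-\frac14\sum_{z\in Z_s}\big(F(\ip z\nu)-F(\ip z\gt)\big)^2+\frac2T .
\]
Apply the maximal inequality for nonnegative supermartingales to both products, with a union bound over $\mathcal N$. With probability at least $1-2\delta$, at all times and for all $\nu$,
\begin{equation}\label{eq:ville}
M_\nu\le\gamma-1\qquad\text{and}\qquad M_\nu/2+D(\nu)/4\le\gamma-1 .
\end{equation}
With probability at least $1-\delta$, every observed outcome has $p_{\gt}(z_s,o_s)\ge\delta/T$. Assume that all these events hold.

Let $\Vert\theta-\gt\Vert_2\le\eta$. On each observation $p_\theta\ge(1-\frac1{2T})p_{\gt}$, so $\mathcal L(\theta)\ge\mathcal L(\gt)-1\ge\max_\Theta\mathcal L-\gamma$ by \eqref{eq:ville}. Thus $\Cs$ always contains a ball of radius $\eta$. When a phase ends, a hyperplane separates its reference from the compact set $\conv\Cs$. By Gr\"unbaum's theorem, the volume of $\conv\Cs$ is then at most $1-1/e$ times its value at the start of the phase. So there are at most $1+2.2\,d\log(2/\eta)\le3\gamma$ phases.

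Next let $\theta\in\Cs$, with nearest net point $\nu$. Then $M_\nu\ge-\gamma$, and \eqref{eq:ville} gives $D(\nu)\le6\gamma-4$. Therefore $D(\theta)\le D(\nu)+4/T\le6\gamma$. At the end of every round, $\rf\in\conv\Cs$. If $\log F$ is concave, then $\Cs$ is convex and we are done. Otherwise, by Carath\'eodory's theorem, $\rf$ is a convex combination of points $\theta_0,\dots,\theta_d\in\Cs$. As $F$ is monotone, $F(\ip z\rf)$ lies between the least and the greatest of the values $F(\ip z{\theta_i})$. Hence $D(\rf)\le\sum_iD(\theta_i)\le6(d+1)\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Fix a state. Let $[u]$ denote $u$ clipped to $[-1,1]$, so that $|F(u)-F(u')|\ge\kappa_0|[u]-[u']|$. Each probe of the phase belongs to one ledger. By Lemma~\ref{lem:ref} and the choice of $B$, the probes of some ledger satisfy
\begin{equation}\label{eq:clean}
\sum_z\big([\ip z\gt]-[\ip z\rf]\big)^2\le\epsilon^2 .
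\end{equation}
We work in this ledger and put $\Delta=\gt-\rf$. For a probe with $|\ip z\rf|\le1/2$, neither term in \eqref{eq:clean} is clipped.

\emph{Inside a bin.} The probes added to $G$ have $|\ip z\rf|<w$, and $\Vert\Delta\Vert_2\le3$. So $\Vert\Delta\Vert_G^2\le3\epsilon^2+\epsilon^2$. If $x$ is covered and $y$ is its representative, it follows that
\begin{equation}\label{eq:inbin}
|\ip{x-y}\Delta|\le2\epsilon\qquad\text{and}\qquad|\ip{x-y}\gt|\le w+2\epsilon=3w/2 .
\end{equation}

\emph{Between bins.} Let $x,x'$ be covered, with $b(x)\ge b(x')$. List the representatives from bin $b(x')$ up to bin $b(x)$ as $y^0,\dots,y^k$. Two consecutive ones were already neighbours when the later of them was inserted, so their difference is a probe up to sign. Put $\bar g_i=\ip{y^i-y^{i-1}}\rf>0$ and $g_i=\ip{y^i-y^{i-1}}\gt$.

Suppose that $b(x)-b(x')\le7$. Then $k\le7$ and $\bar g_i<8w<1/2$, so $|g_i-\bar g_i|\le\epsilon$. With \eqref{eq:inbin},
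\begin{equation}\label{eq:near}
|\ip{x-x'}\gt|\le8w+7\epsilon+4\epsilon<1/2 .
\end{equation}

Suppose instead that $b(x)-b(x')\ge8$. By \eqref{eq:clean}, $g_i\ge\min\{1,\bar g_i\}-\epsilon$. Let $H=\sum_i\min\{1,\bar g_i\}$. Since $\sum_i\bar g_i>7w$, we have $H\ge7w$. Since $\bar g_i+\bar g_{i+1}>w$, we also have $H\ge w(k-1)/2$, that is, $k\epsilon\le H/2+w/4$. With \eqref{eq:inbin},
\begin{equation}\label{eq:far}
\ip{x-x'}\gt\ge H-k\epsilon-3w\ge H/2-13w/4>0 .
\end{equation}

An anchor is covered by all ledgers when it is created, and coverage only grows during a phase. So \eqref{eq:near} applies to $a$ and any item of $\A$. By \eqref{eq:far}, each item of $\X\setminus\A$ is worse than an item of $\X$ in the top bin. The certificate is therefore valid.

\emph{Counting.} A phase has $O(r)$ possible bins, since $|\ip x\rf|\le2r$. Each scouting round creates an anchor in a bin that had none, creates a representative, or updates a matrix $G$. An update adds a vector with $\Vert z\Vert_{G^{-1}}>1$, so by \eqref{eq:epl} each ledger has $O(d\ell)$ updates. A phase thus has $O(r)$ anchors and $O(B(r+d\ell))$ scouting rounds. There are $O(d\ell)$ phases, and $B=O(\chi d\ell/\kappa_0^2)$.
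\end{proof}

\subsection{Results on the Widths}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a shelf with anchor $a$, and let
\[
\Psi_t=\det(V_t)\max_y\nv{y-a}{t}^2,
\]
where $y$ ranges over the shelf at the start of round $t$. By \eqref{eq:det}, $\Psi_t$ never decreases. A stocking round at this shelf gives $\Psi_{t+1}\ge\max\{4\Psi_t,T^{-2}\}$. By \eqref{eq:epl}, $\Psi_t\le4r^2e^\Gamma$ throughout. So each shelf is stocked $O(d\ell)$ times.

There are $O(rd\ell)$ anchors, and $n$ and $j_t$ each take $O(\ell)$ values, because $\bar\rho_t\le2r$. This gives $O(rd^2\ell^4)$ stocking rounds.

By \eqref{eq:ratio}, \eqref{eq:epl} and $\alpha\le1$,
\[
\sum_{t\text{ greedy}}\min\{\alpha,\rho_t\}^2\le8\Gamma+1/T\le9\Gamma .
\]
Hence at most $9\Gamma/\alpha^2=O(L^2\kappa_0^{-4}d^3\ell^3)$ greedy rounds are irregular. Adding the scouting rounds from Lemma~\ref{lem:cert} gives the bound $N$. The width bound follows from the last display by Cauchy--Schwarz.
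\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
For a context set $\X$, put $\phi_t(\X)=\alpha$ if no state reached before round $t$ settles it. Otherwise put
\[
\phi_t(\X)=\min\Big\{\alpha,\max_{x\in\A}\nv{x-a}{t}\Big\},
\]
where $(\A,a)$ is its earliest certificate. The function $\phi_t$ is determined before $\X_t$ is drawn. It is nonincreasing in $t$, since the earliest certificate never changes. For a power of two $n\le T$, let $I_n=\{t\le T:n\le t<2n\}$ and $S_n=\sum_{t\in I_n}\phi_t(\X_t)$. It suffices to bound $\sum_nS_n$.

\emph{Comparing consecutive epochs.} Let $h_t$ be either $\phi_t/\alpha$ or $\mathbf 1\{\phi_t=\alpha\}$. Let $\mu_t$ be its mean under the context distribution, which is nonincreasing in $t$. A variable $Y\in[0,1]$ of mean $\mu$ satisfies $\E e^Y\le e^{2\mu}$ and $\E e^{-Y}\le e^{-\mu/2}$. Apply these conditionally, with Markov's inequality and a union bound. With probability at least $1-\delta$, for both choices of $h$ and all $n\ge2$,
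\[
\sum_{t\in I_n}h_n(\X_t)\le2n\mu_n+C\ell
\qquad\text{and}\qquad
\frac{n\mu_n}4\le\frac12\sum_{t\in I_{n/2}}\mu_t\le\sum_{t\in I_{n/2}}h_t(\X_t)+C\ell .
\]
Consequently,
\begin{equation}\label{eq:transfer}
\sum_{t\in I_n}h_n(\X_t)\le8\sum_{t\in I_{n/2}}h_t(\X_t)+O(\ell).
\end{equation}

\emph{A recursion for $S_n$.} Fix $n\ge2$. First set aside the rounds of $I_n$ that are irregular or have $\phi_n(\X_t)=\alpha$. Any round with $\phi_t(\X_t)=\alpha$ is irregular. So Lemma~\ref{lem:count} and \eqref{eq:transfer} show that $O(N)$ rounds are set aside, and they contribute $O(\alpha N)$ to $S_n$.

Every remaining round is regular, with $\phi_t(\X_t)=\rho_t$ and $\phi_n(\X_t)=\bar\rho_t\ge\rho_t$. Those with $\rho_t\le\bar\rho_t/16$ contribute at most $S_{n/2}/2+O(\alpha\ell)$, by \eqref{eq:transfer}. Those with $\rho_t\le\sqrt{d/n}$ contribute at most $\sqrt{dn}$.

The others have $\rho_t>\max\{\bar\rho_t/16,\sqrt{d/n}\}\ge1/T$. Suppose that $k_j$ of them have $j_t=j$. For these rounds $2^{j-1}<\bar\rho_t\le2^j$, so \eqref{eq:ratio} gives $\nv{v_t}{t}\ge\rho_t/2\ge2^j/64$. Every item $y$ on a shelf $(a,n,j)$ satisfies $\nv{y-a}{n}\le2^j$, so $\nv{v_t}{n}\le2^j$.

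Apply \eqref{eq:epl} to these $k_j$ vectors alone, starting from $U_1=V_n$. Each resulting matrix is dominated by the corresponding $V_t$, and $\nv{v_t}{t}\le1$. Hence
\[
\frac{k_j4^j}{2\cdot64^2}\le d\log\Big(1+\frac{k_j4^j}d\Big),
\]
which forces $k_j4^j\le Cd$. Only labels with $2^j>\sqrt{d/n}$ occur. These rounds therefore contribute at most $\sum_jk_j2^j\le Cd\sum_j2^{-j}=O(\sqrt{dn})$.

We have shown that $S_n\le S_{n/2}/2+O(\sqrt{dn}+\alpha N)$. Also $S_1\le\alpha$. Summing over the $O(\ell)$ epochs and rearranging gives $\sum_nS_n=O(\sqrt{dT}+\alpha N\ell)$.
\end{proof}

\subsection{Result on the Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Sums are over greedy rounds. We stop all martingales before the first round with an invalid certificate, which changes nothing on $\Ev$. Both $x_t$ and every item on the shelf are within $1/2$ of $a_t$ in utility. Thus $|u_t|\le1$ and $|\ip{q_t}\gt|\le1/2$.

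\emph{The pilot.} Let $e_t=\hat u_t-u_t$. The projection defining $\psi'_t$ is onto a convex set containing $\gt$. Expanding \eqref{eq:pilot} therefore gives
\[
\Vert\psi_{t+1}-\gt\Vert^2_{A_{t+1}}\le\Vert\psi_t-\gt\Vert^2_{A_t}+e_t^2+\frac2{\kappa_0}e_t\big(o_t-F(\hat u_t)\big)+\frac1{\kappa_0^2}\Vert z_t\Vert^2_{A_{t+1}^{-1}} .
\]
Since $u_t,\hat u_t\in[-1,1]$, we have $e_t(F(\hat u_t)-F(u_t))\ge\kappa_0e_t^2$. Summing and using \eqref{eq:epl},
\[
\sum_te_t^2\le1+\frac2{\kappa_0}\sum_te_t\big(o_t-F(u_t)\big)+\frac\Gamma{\kappa_0^2}.
\]
By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta$,
\[
\sum_te_t\big(o_t-F(u_t)\big)\le\frac{\kappa_0}4\sum_te_t^2+\frac{\log(1/\delta)}{2\kappa_0}.
\]
On this event, $\sum_te_t^2=O(d\ell/\kappa_0^2)$.

\emph{Bias and noise.} Write $2\xi_t\tilde u_t=\ip{q_t}\gt+\zeta_t+\beta_t$, where
\[
\zeta_t=2\xi_tu_t-\ip{q_t}\gt+2\xi_t\frac{o_t-F(u_t)}{F'(\hat u_t)},\qquad
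\beta_t=2\xi_t\Big(e_t+\frac{F(u_t)-F(\hat u_t)}{F'(\hat u_t)}\Big).
\]
The vectors $x_t$ and $q_t$ are chosen before $\xi_t$, and $\hat u_t$ is chosen before $o_t$. So $\zeta_t$ is a martingale difference, and $|\zeta_t|\le5/2+2/\kappa_0\le\sigma:=4/\kappa_0$. By Taylor's theorem, $|\beta_t|\le Le_t^2/\kappa_0$. Now
\[
V_t(\hat\theta_t-\gt)=-\gt+\sum_{s<t}\omega_s\beta_sv_s+\sum_{s<t}\omega_s\zeta_sv_s .
\]
We have $\nv{v_s}{t}\le\alpha$ for $s<t$. So the first two terms together have $V_t^{-1}$-norm at most $1+\alpha L\kappa_0^{-1}\sum_se_s^2=O(1/\kappa_0)$.

Define
\[
g_t=V_t^{-1/2}\sum_{s<t}\omega_s\zeta_sv_s,\qquad
W_t=\frac1{4\sigma\rho_t}\max_{x\in\A_t}\big|\ip{V_t^{-1/2}(x-a_t)}{g_t}\big|,
\]
with $W_t=0$ if $\rho_t=0$. The set $\A_t$ contains a best item and $x_t$ is greedy within it. Therefore
\[
r_t\le2\max_{x\in\A_t}|\ip{x-a_t}{\hat\theta_t-\gt}|\le\frac C{\kappa_0}(1+W_t)\rho_t .
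\]
Let $W$ be the average of the $W_t$ over $t\in\Reg$ with weights proportional to $\rho_t$, or zero if all weights vanish. This gives the first claim. The second follows from \eqref{eq:selfnorm} and $W_t\le\Vert g_t\Vert_2/(4\sigma)$.

\emph{Oblivious contexts.} Generate the coins and answers of the scouting rounds from a separate, independent source of randomness. Condition on this source and on all the contexts. This fixes $\Ev$, the certificates, the shelves, the types of the rounds, and every $q_t$, $\omega_t$, $V_t$ and $\rho_t$. Indeed, none of these uses a recommendation, coin or answer from a greedy round. The $\zeta_t$ remain martingale differences.

Suppose that $\Ev$ holds, and fix $e$ with $\Vert e\Vert_2\le1$. The coefficients $\ip e{V_t^{-1/2}v_s}\omega_s$ are now deterministic, and their squares sum to at most $1$. So $\ip e{g_t}$ is $\sigma$-sub-Gaussian, and $\E\exp(\ip e{g_t}^2/4\sigma^2)\le\sqrt2$.

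Furthermore, $W_t\le\max_{e\in\mathcal M}|\ip e{g_t}|/(2\sigma)$ for a fixed set $\mathcal M$ of at most $\min\{K,5^d\}\le e^{2m}$ such vectors. One may take either the vectors $V_t^{-1/2}(x-a_t)/\rho_t$ or a $1/2$-net of the unit sphere. Thus $\E e^{W_t^2}\le\sqrt2\,e^{2m}$. The weights defining $W$ are fixed and $u\mapsto e^{u^2}$ is convex, so $W$ satisfies the same bound.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), let $p=d$ and $J=1$. For (b), let $p=d-1$ and $J=\lfloor\frac18\log_2T\rfloor$. There are $J$ stages of $n=\lfloor T/J\rfloor$ rounds, and any leftover rounds have context $\{0\}$. Draw independent uniform vectors $s_1,\dots,s_J\in\{\pm1\}^p$, and put
\[
\tau_j=\sum_{i\ge j}2^{j-i}s_i,\qquad\pi_j=\sum_{i<j}2^{1-i}s_i,\qquad\varepsilon=\frac{c_0}{F'(0)\sqrt n},
\]
where $c_0$ is a small universal constant. Each round draws $K$ independent uniform labels $v\in\{\pm1\}^p$.

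In (a), let $\gt=s_1/\sqrt d$, and let the item with label $v$ be $\varepsilon\sqrt d\,v$. Then $\Sigma=2\varepsilon^2dI$. In (b), let $\gt=(\tau_1/(4\sqrt p),\,1/2)$, and let the item with label $v$ in stage $j$ be
\[
\varepsilon2^{j-1}\big(4\sqrt p\,v,\ -2\ip v{\pi_j}\big).
\]
In both cases $\Vert\gt\Vert_2\le1$. An item of stage $j$ has utility $\varepsilon\ip v{\tau_j}$, because $\tau_1=\pi_j+2^{1-j}\tau_j$. Its features depend only on $v$ and $s_1,\dots,s_{j-1}$.

Item norms are at most $3\varepsilon p2^J$, and utility differences are at most $4\varepsilon p$. For $T\ge C_Fd^3$, the norms are therefore at most $1$, and the differences lie in an interval on which $1/4\le F\le3/4$ and $F'\le2F'(0)$.

\emph{The algorithm's utility.} Fix a round of stage $j$. Let $\mathcal O$ consist of $s_1,\dots,s_{j-1}$, the algorithm's random seed, and the earlier labels and answers. Flip one coordinate $s_{i,k}$ with $i\ge j$, holding all other signs fixed. This changes the utility difference of a comparison made in stage $j'\le j$ by at most $4\varepsilon2^{j'-j}$. By the chain rule, the Kullback--Leibler divergence between the two laws of $\mathcal O$ is at most
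\[
C\sum_{j'\le j}nF'(0)^2\varepsilon^24^{j'-j}=O(c_0^2).
\]
Pinsker's inequality and averaging over the other signs give $\E\big|\E[s_{i,k}\mid\mathcal O]\big|=O(c_0)$. Let $\mu=\E[\tau_j\mid\mathcal O]$. Since $\Vert\mu\Vert_\infty\le2$, we get $\E\Vert\mu\Vert_2^2\le2\E\Vert\mu\Vert_1=O(c_0p)$.

The current labels $v^1,\dots,v^K$ are independent of $\mathcal O$ and the signs. So the expected utility of the recommendation is at most
\[
\varepsilon\,\E\max_k\ip{v^k}\mu\le\varepsilon\sqrt{2m}\,\E\Vert\mu\Vert_2=O(\varepsilon\sqrt{c_0pm}).
\]

\emph{The best utility.} By Jensen's inequality over $s_{j+1},\dots,s_J$, the expected best utility is at least $\varepsilon\,\E\max_kQ_k$. Here the $Q_k=\ip{v^k}{s_j}$ are independent sums of $p$ fair signs. Split the coordinates into $h=\max\{1,\lfloor\min\{p,\log K\}/3\rfloor\}$ blocks of size at least $p/(2h)$. By the Paley--Zygmund inequality and symmetry, a block's sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. Hence
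\[
\mathbb P\big(Q_k\ge\sqrt{ph/8}\big)\ge e^{-3h}\ge e^{-3}/K .
\]
With constant probability, then, $Q_1\le0$ and some other $Q_k$ is at least $\sqrt{ph/8}$. It follows that $\E\max_kQ_k=\E[\max_kQ_k-Q_1]\ge c\sqrt{pm}$.

For small $c_0$, each of the $nJ$ rounds has expected regret $\Omega(\varepsilon\sqrt{pm})$. The total is $\Omega(\sqrt{dTmJ}/F'(0))$, and some fixed choice of the signs attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
In each part we construct items $x^1,\dots,x^J$ of norm at most $r$, vectors $\theta_0,\dots,\theta_J$ of norm at most $1$, and a number $g\in[\log(4T),r/8]$, such that for $1\le i\le J$,
\begin{equation}\label{eq:apple}
\ip{x^i}{\theta_0}\le-r/8,\qquad\ip{x^i}{\theta_i}=g,\qquad\ip{x^j}{\theta_i}\le-g\quad(j<i).
\end{equation}

For (a), take $g=\log(4T)$ and $J=\lfloor r/(16g)\rfloor$, with
\[
x^j=(-r/2,\,4jg),\qquad\theta_0=(1/2,\,1/2),\qquad\theta_i=\big(2(2i-1)g/r,\,1/2\big).
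\]
A comparison between $x^j$ and $x^k$ then has the same law under all of $\theta_0,\dots,\theta_J$.

For (b), take $g=r/12$ and $J=\lfloor\sqrt T\rfloor$. Choose unit vectors $v_1,\dots,v_J\in\R^{d-1}$ with pairwise inner products at most $1/3$. They exist because a pair of random normalised sign vectors violates this with probability at most $e^{-(d-1)/18}\le1/T$, and there are fewer than $T$ pairs. Put
\[
x^j=\tfrac r2(v_j,\,-2/3),\qquad\theta_0=(0,\,1/2),\qquad\theta_i=\tfrac12(v_i,\,1).
\]

In both parts, use $J$ blocks of $n=\lfloor T/J\rfloor$ rounds. Block $i$ has context $\{0,x^i\}$, and leftover rounds have context $\{0\}$. In the concurrent model, two distinct nonzero items are thus never compared.

Suppose that, under $\theta_0$, each $x^i$ is played at least once with probability at least $1/2$. Each such play costs at least $r/16$, so the expected regret is at least $Jr/32$.

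Otherwise, for some $i$, the item $x^i$ is never played with probability at least $1/2$ under $\theta_0$. Couple the runs under $\theta_0$ and $\theta_i$ until $x^i$ is played or block $i$ ends. The only comparisons whose laws differ are between $0$ and some $x^j$ with $j<i$. By \eqref{eq:apple}, the item $0$ wins these with probability at least $1-e^{-g}$ in both runs. So the coupling fails with probability at most $Te^{-g}\le1/4$. Under $\theta_i$, the algorithm therefore misses $x^i$ throughout block $i$ with probability at least $1/4$, and its expected regret is at least $ng/4$.

Finally, $\min\{Jr/32,\,ng/4\}$ is $\Omega(r^2/\log T)$ in part (a) and $\Omega(r\sqrt T)$ in part (b).
\end{proof}

\end{document}
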